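# The Classification Power of Ω-Shaped and Sigmoidal Networks with a Hidden Layer of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Ω-shaped (bump) and logistic hidden units as classifiers when the size of the hidden layer is fixed, a question left open by Chen and Bastani. We prove that exactly $2^N-1$ Gaussian units are needed to reproduce every classification made by $N$ logistic units, and that no number of logistic units reproduces every classification made by two Gaussian units. We decide which kind of unit can imitate the other for every Ω-shaped function that is piecewise a rational function times the exponential of a polynomial. A Gaussian network that is too small, even by one unit, does hardly better than guessing on suitable samples in the plane. A general transfer theorem carries the same sizes over to Boolean functions without loss. The Hermite network is strictly weaker than the logistic network, although imitating it takes exponentially many logistic units.

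## 1 Introduction

A three layer feedforward network with activation function $f$ and $N$ hidden units computes

$$F(x)=c+\sum_{j=1}^{N}a_j f(\ell_j(x)),\qquad \ell_j(x)=w_j\cdot x+b_j,\quad x\in\mathbb R^n .$$

We call it an *$f$-network of size $N$*. All weights are arbitrary real numbers. As a classifier, the network accepts $x$ if $F(x)>0$ and rejects $x$ otherwise. The standard sigmoidal activation is the logistic function $\sigma(z)=1/(1+e^{-z})$. Chen and Bastani [1] proposed the following alternative.

**Definition** A function $\omega$ is *Ω-shaped* if it equals $1$ on some interval $[-\alpha,\alpha]$ with $\alpha\ge0$, has modulus less than $1$ elsewhere, and tends to $0$ at $\pm\infty$.

Their examples include the Gaussian and the piecewise cubic Hermite function. Continuous sigmoidal functions [2] and continuous Ω-shaped functions [1] both give universal approximation, so the two kinds cannot be told apart if the hidden layer may grow freely. The paper [1] ends by asking how their classification powers compare when its size is fixed. We measure this as follows.

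**Definition** One classifier *reproduces* another on a set $X$ if they accept the same points of $X$. The *exchange function* $\mathcal E_{f\to g}(N)$ is the least $M$ such that, for every $n$ and every finite $X\subset\mathbb R^n$, each $f$-network of size $N$ is reproduced on $X$ by a $g$-network of size $M$. If there is no such $M$, its value is $\infty$.

Earlier comparisons mostly have threshold units on one side. Maass, Schnitger and Sontag [3] found Boolean functions computed by sigmoidal networks of constant size but not by three layer threshold networks of constant size. DasGupta and Schnitger [4] obtained such a separation against threshold networks of any depth. Sontag [5] compared the numbers of points that threshold and sigmoidal layers can shatter, and Flake [6] counted the dichotomies of one bump unit. Li, Reichman, Williams and Wu [7] recently gave further separations of sigmoidal networks from threshold and ReLU networks. In the other direction, many common activations are equivalent for approximation if the size may grow polynomially and the depth by a constant factor [8]. The result closest in spirit to our exponential bound is the gap between products of mixtures and mixtures of products found by Montúfar and Morton [9], which concerns probability distributions. To our knowledge, the exchange function between a standard bump and the logistic function had not been determined in either direction.

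Some regularity must be assumed. The tail of an arbitrary Ω-shaped function can contain a small copy of every polynomial with rational coefficients, and then one unit realizes every dichotomy of every finite set. Sontag [5] observed a similar phenomenon for sigmoidal functions.

**Definition** A continuous function $\omega$ is *piecewise exponential* if finitely many breakpoints divide $\mathbb R$ into intervals on each of which $\omega=pe^{q}$, with $p$ a rational function and $q$ a polynomial. We take $q=0$ where $p=0$. The *order* of $\omega$ is the largest degree of these $q$. It has a *fast tail* if $q$ is nonconstant on an unbounded interval.

We show that the order and the tail decide the comparison. All four possible outcomes occur, as the following values for $N\ge2$ illustrate.

| $\omega(z)$ | $\mathcal E_{\sigma\to\omega}(N)$ | $\mathcal E_{\omega\to\sigma}(N)$ | $\omega$ relative to $\sigma$ |
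|---|---|---|---|
| $e^{-z^2}$ or $(1-z^2)e^{-z^2/2}$ | $2^N-1$ | $\infty$ | stronger |
| $e^{-\lvert z\rvert}$ | $2^N-1$ | finite | equivalent |
| Hermite function | $\infty$ | $2^{\Theta(N)}$ | weaker |
| $\max(1-z^2,0)\,e^{-z^2}$ | $\infty$ | $\infty$ | incomparable |

Section 2 states and proves the main theorem. Section 3 extends it to samples of a given size and to Boolean inputs. Section 4 treats the Hermite network, and Section 5 concludes. The standard facts used in Section 3 are listed in the Appendix.

## 2 Network Capabilities at a Fixed Size

**Theorem 1** *Let $\omega$ be a piecewise exponential Ω-shaped function, and let $N\ge2$.*

*(a) If $\omega$ has a fast tail, then $\mathcal E_{\sigma\to\omega}(N)=2^N-1$. Otherwise $\mathcal E_{\sigma\to\omega}(N)=\infty$.*

*(b) If $\omega$ has order at least two, then $\mathcal E_{\omega\to\sigma}(N)=\infty$. Otherwise $\mathcal E_{\omega\to\sigma}(N)\le 2^{O(N)}$.*

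*The lower bounds hold even if only finite subsets of $\mathbb Q^2$ are considered.*

The imitating network may change with the sample, and its weights may diverge or nearly cancel. We therefore first describe the limits of decision boundaries, and then show that the target boundary is not such a limit. The second step uses the following result [10].

**Ax theorem** *Let $u_1,\dots,u_s$, with $s\ge1$, be analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then $\mathbb C(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

**Definition** An *exponential polynomial* is a function $\sum_{j=1}^k p_je^{q_j}$, where the $p_j$ and $q_j$ are real polynomials on $\mathbb R^n$ and $q_j(0)=0$. When the $q_j$ are distinct and the $p_j$ are nonzero, we call $k$ the number of *terms* and the $q_j$ the *exponents*. It is classical that such a sum with $k\ge1$ is nonzero, meaning not identically zero.

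**Definition** A finite list of nonzero exponential polynomials *delimits* a classifier on an open set $U$ if the classifier is locally constant on $U$ outside their zeros.

**Definition** A *boundary arc* of a network $T$ on $\mathbb R^2$ is a connected analytic arc near which $T$ is analytic and on which $T=0$ and $\nabla T\ne0$. A sequence of classifiers *traces* a set $\Gamma$ if, in every neighborhood of every point of $\Gamma$, all but finitely many of them accept one point and reject another.

If networks $F_\nu$ reproduce $T$ on finite sets increasing to $\mathbb Q^2$, they trace every boundary arc of $T$. Tracing is preserved by subsequences, and we pass to subsequences freely. The first lemma is a multivariate form of the classical description of limits of exponential sums [11].

**Lemma 1** *Let $F_\nu=\sum_{j=1}^k p_{j\nu}e^{q_{j\nu}}$ be nonzero exponential polynomials, with all degrees bounded and $q_{j\nu}\to q_j$. Along a subsequence there are $\kappa_\nu>0$ such that $F_\nu/\kappa_\nu$ converges, locally uniformly on $\mathbb C^n$, to a nonzero exponential polynomial whose exponents are among the $q_j$.*

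**Proof.** Suppose first that every $q_j$ is zero. We use induction on $k$. Multiplying by $e^{-q_{1\nu}}$, which tends to $1$, we may assume $q_{1\nu}=0$. For $k=1$ it is enough to normalize the coefficients of a polynomial.

For $k>1$, let $D$ bound the degree of $p_{1\nu}$. Each derivative $\partial^\alpha F_\nu$ with $|\alpha|=D+1$ is a sum of the same kind with $k-1$ summands. Along a subsequence it is either zero, or converges to a nonzero polynomial after division by some $\kappa_{\alpha\nu}>0$. Consider these $\kappa_{\alpha\nu}$ together with the Taylor coefficients of $F_\nu$ at $0$ of order at most $D$. Let $\kappa_\nu$ be the largest modulus among them, and arrange that their ratios to $\kappa_\nu$ converge. Taylor's formula with integral remainder shows that $F_\nu/\kappa_\nu$ converges to a polynomial. One of the ratios has a nonzero limit, so this polynomial has a nonzero Taylor coefficient or a nonzero derivative of order $D+1$.

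In general, group the summands by their limiting exponent $q$ and factor out $e^q$. Apply the first case to each nonzero group, and divide by the largest of the resulting normalizations. The limit is $\sum_q P_qe^q$ with at least one polynomial $P_q$ nonzero. Q.E.D.

**Lemma 2** *Let a sequence of classifiers trace an analytic arc $\Gamma$ in an open set $U\subset\mathbb R^2$. Suppose they are delimited on $U$ by lists of bounded length, whose members have bounded degrees and at most $k$ terms. Then a nonzero exponential polynomial $G$ with at most $k$ terms vanishes on $\Gamma$. Each exponent of $G$ is a subsequential limit of differences of two exponents from the lists.*

**Proof.** Pad the lists with the constant $1$ to a common length. Fix a position in the lists, and write its member as $F_\nu=\sum_jp_{j\nu}e^{q_{j\nu}}$. We may assume that each difference $q_{i\nu}-q_{j\nu}$ either converges or tends to infinity in norm. Put $i$ and $j$ in the same cluster if it converges.

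Discard the clusters whose sum is zero. From each other cluster $C$, factor out one of its exponentials and apply Lemma 1. This gives

$$F_\nu=\sum_C e^{R_{C\nu}}\,\bigl(G_C+o(1)\bigr).\tag{1}$$

Here each $G_C$ is nonzero and has the required terms and exponents. The $R_{C\nu}$ are polynomials, and $\|R_{C\nu}-R_{C'\nu}\|\to\infty$ for $C\ne C'$. We may assume that each of these differences, divided by its norm, converges to a nonzero polynomial $\rho_{CC'}$.

Near a point at which no $\rho_{CC'}$ and no $G_C$ vanishes, all the differences tend uniformly to $\pm\infty$. One summand in (1) then dominates, so $F_\nu$ has no zero in a fixed disc about that point for large $\nu$.

Do this for every position in the lists. Near a point outside the zeros of all the resulting functions $G_C$ and $\rho_{CC'}$, the classifiers are eventually constant. These finitely many zero sets therefore cover $\Gamma$, and by analyticity one of them contains $\Gamma$. A polynomial has one term, with exponent zero, so either kind of function is admissible as $G$. Q.E.D.

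For a logistic network $T$, put $Z_i=e^{\ell_i}$ and $c_I=c+\sum_{i\in I}a_i$ for $I\subset\{1,\dots,N\}$. The usual clearing of denominators gives

$$T\prod_{i=1}^N(1+Z_i)=P(Z):=\sum_I c_I\prod_{i\in I}Z_i.\tag{2}$$

**Definition** A logistic network on $\mathbb R^2$ is *generic* if the $w_i$ are pairwise nonparallel and linearly independent over $\mathbb Q$, and the $2^N$ numbers $c_I$ are distinct and nonzero.

Almost every network is generic. The next lemma shows that its boundary has no shorter equation than (2). The passage from exponential sums to polynomials with fractional exponents goes back to Ritt [12].

**Lemma 3** *Let $\Gamma$ be a boundary arc of a generic logistic network of size $N\ge2$. A nonzero exponential polynomial $G$ vanishing on $\Gamma$ has at least $2^N$ terms. Moreover, for each $i$, two of its exponents differ by a nonzero multiple of $w_i\cdot x$.*

**Proof.** We first show that $\Gamma$ lies on no algebraic curve. Suppose it lies on a line with direction $v$. Then $T$ vanishes on the whole line. Its limits at the two ends give $c_{I_+}=c_{I_-}$, where $I_\pm=\{i:\pm w_i\cdot v>0\}$. These sets are disjoint, and they are not both empty because at most one $w_i$ is orthogonal to $v$. This contradicts genericity.

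Hence no nontrivial rational combination of the $\ell_i$ is constant on $\Gamma$. If $\Gamma$ lay on an algebraic curve, the field $\mathbb C(x_1,x_2)$ of functions on $\Gamma$ would have transcendence degree one. The Ax theorem would then make the $Z_i$ algebraically independent, contrary to $P(Z)=0$.

Extend the forms $w_i\cdot x$ to a basis of the rational vector space spanned by them and the exponents of $G$. Divide the basis by a positive integer $h$, chosen so that every exponent of $G$ is an integer combination of the resulting polynomials $u_1,\dots,u_s$. Put $Y_i=e^{u_i}$, so that $Z_i=e^{b_i}Y_i^h$ for $i\le N$. We may now regard $P$ and $G$ as elements of

$$\mathcal R=\mathbb C[x_1,x_2,Y_1^{\pm1},\dots,Y_s^{\pm1}],$$

and the terms of $G$ correspond to its monomials in $Y$.

We claim that $P$ is prime in $\mathcal R$. Write $P=A+BZ_N$, with $A,B\in\mathbb C[Y_1,\dots,Y_{N-1}]$. Then

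$$B-A=a_N\prod_{i<N}(1+Z_i),\qquad A\big|_{Z_i=-1}=-a_i\prod_{j<N,\ j\ne i}(1+Z_j).$$

All $a_i$ are nonzero, so $A$ and $B$ are coprime. Also $A$ is nonconstant and squarefree. Indeed, a repeated factor involving $Y_i$ would divide $A-h^{-1}Y_i\,\partial A/\partial Y_i$, which is free of $Y_i$ and has constant term $c\ne0$. Eisenstein's criterion at any irreducible factor of $A$ shows that $A+Be^{b_N}Y_N^h$ is irreducible. It is not a monomial, so the claim follows.

The elements of $\mathcal R$ that vanish on $\Gamma$ form a prime ideal. Since $\Gamma$ lies on no algebraic curve, the Ax theorem applies to $u_1,\dots,u_s$. The quotient ring therefore has transcendence degree at least $s+1$, whereas $\mathcal R$ has dimension $s+2$. The ideal has height at most one and contains the prime $P$, so it is generated by $P$. Thus $P$ divides $G$.

The Newton polytope of an element of $\mathcal R$ is the convex hull of its exponent vectors in $Y$. That of a product is the Minkowski sum of those of the factors. All $c_I$ are nonzero, so the polytope of $P$ is an $N$-dimensional cube. A Minkowski sum has at least as many vertices as each summand, and it has an edge parallel to every edge of a summand. Both assertions follow. Q.E.D.

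**Lemma 4** *Let $\omega$ be piecewise exponential of order at least two. Some $\omega$-network of size two has a boundary arc on which no nonzero exponential polynomial with linear exponents vanishes.*

**Proof.** Take an interval on which $\omega=pe^q$ with $\deg q\ge2$, and an interior point $z_0$ with $\omega(z_0)\omega'(z_0)\ne0$. Let $T=\omega(x_1)+\omega(x_2)-2\omega(z_0)$, and let $\Gamma$ be a short boundary arc through $(z_0,z_0)$. Both coordinates are nonconstant on $\Gamma$, and

$$p(x_1)e^{q(x_1)}+p(x_2)e^{q(x_2)}=2\omega(z_0)\ne0.\tag{3}$$

Suppose $\Gamma$ lies on an algebraic curve. By (3) and the Ax theorem, a nontrivial rational combination of $q(x_1)$ and $q(x_2)$ is constant on $\Gamma$. Up to additive constants, they are then nonzero integer multiples of one nonconstant $u\in\mathbb C(x_1,x_2)$. Equation (3) becomes a Laurent polynomial equation for $e^u$ with nonzero constant term. Thus $\mathbb C(u,e^u)$ has transcendence degree one, contrary to the Ax theorem.

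Now suppose a nonzero $G$ with linear exponents vanishes on $\Gamma$. Let $u_1,\dots,u_s$ be a basis of the additive group generated by its exponents. Since $\deg q\ge2$ and $\Gamma$ lies on no algebraic curve, the Ax theorem applies to $u_1,\dots,u_s,q(x_1),q(x_2)$. So

$$\mathbb C(x_1,x_2,e^{u_1},\dots,e^{u_s},e^{q(x_1)},e^{q(x_2)})$$

has transcendence degree at least $s+3$. But $G=0$ limits the first $s+2$ generators to degree $s+1$, and by (3) the last two add at most one. This is a contradiction. Q.E.D.

**Proof of Theorem 1.** *Upper bounds.* Let $T$ be the given network and $X$ a finite set. Lowering $c$ slightly, we may assume that $T$ has no zero on $X$. It then suffices to approximate on $X$ a function with the same signs as $T$.

Suppose $\omega$ has a fast tail, say $\omega=pe^q$ near $+\infty$. Then

$$\lim_{R\to\infty}\frac{\omega\bigl(R+t/q'(R)\bigr)}{\omega(R)}=e^t$$

locally uniformly in $t$. Each of the $2^N-1$ summands in (2) with $I\ne\emptyset$ is therefore a limit of single $\omega$-units. The remaining summand is a constant. This proves the upper bound in (a).

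Next let $T$ be an $\omega$-network, where $\omega$ has order at most one and $B$ intervals. Perturb the $b_j$ so that no $\ell_j(x)$ with $x\in X$ is a breakpoint. An *assignment* $s$ chooses an interval for each unit. Let $T_s$ be the formula for $T$ under $s$, multiplied by the squares of the denominators of its rational functions. Put

$$A_s=\sum_j\sum_t\pm(\ell_j-t),$$

where $t$ runs over the breakpoints and the sign is positive if the interval of unit $j$ lies to the right of $t$. At each $x\in X$, the true assignment is the unique maximizer of $A_s(x)$. Hence $\sum_sT_se^{RA_s}$ has the signs of $T$ on $X$ for large $R$.

In the polynomial factors of $T_s$, replace each $\ell_j$ by $(e^{\delta\ell_j}-1)/\delta$ with $\delta$ small. We obtain a combination of at most $B^N(N+1)(D+1)^N$ exponentials of affine functions, where $D$ depends only on $\omega$. Since $e^\ell=\lim_{R\to\infty} e^R\sigma(\ell-R)$, the upper bound in (b) follows.

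*Lower bounds.* An $\omega$-network of size $M$ is delimited by the nonzero functions among its $\ell_j-t$ and its formulas $T_s$, for the assignments that occur. These have bounded degrees and at most $M+1$ terms. If such networks trace a boundary arc of a generic logistic network of size $N$, Lemmas 2 and 3 give $M+1\ge2^N$.

By (2), a logistic network of size $M$ is delimited by one exponential polynomial with at most $2^M$ terms and linear exponents. By Lemma 2, no sequence of such networks traces the arc of Lemma 4. This proves the infinite value in (b).

Finally, suppose $\omega$ has no fast tail. The generic network $\sigma(x_1)+2\sigma(x_2)-3/2$ has an unbounded boundary arc $\Gamma$. Suppose $\omega$-networks of some fixed size trace it. We may assume that each $\ell_{j\nu}$ either converges to an affine function $\ell_j$, or tends to infinity in modulus locally uniformly outside some line.

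Let $J$ be a compact interval containing all breakpoints. If two limits $\ell_i,\ell_j$ have independent gradients, the set where both lie in $J$ is bounded. Choose a point of $\Gamma$ outside all these bounded sets and lines, and a small disc $U$ about it. The units whose limits lie in $J$ at that point have limits that are functions of one common linear form $u$. Every other unit eventually stays outside $J$ on $U$, where $\omega$ is rational.

Lemma 2, applied on $U$, now gives a nonzero $G$ that vanishes on a subarc and whose exponents are polynomials in $u$. By Lemma 3, both $x_1$ and $x_2$ would be polynomials in $u$, which is impossible. Q.E.D.

The lower bound $2^N-1$ uses only the number of terms. It therefore also holds for radial basis networks of Gaussians with arbitrary centers and covariance matrices.

The bound also has a form that involves no chosen sample. If the area misclassified in a disc tends to zero, then the boundary arcs in that disc are traced. So for a generic logistic network with a boundary arc in the disc, the area misclassified by $2^N-2$ Gaussian units is bounded away from zero. With one more unit it can be made arbitrarily small.

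## 3 Generalization and Further Discussion

We first ask how badly a network that is too small must fail, and how many points are needed to expose it. Close pairs of points were used against threshold networks by Baum [13]. We combine them with the dimension theory of definable sets, whose use for neural networks goes back to Macintyre and Sontag [14].

**Theorem 2** *Let $T$ and a family $\mathcal F$ of classifiers on $\mathbb R^2$ with $W$ real parameters be as in one of the following cases.*

*(i) $T$ is a generic logistic network of size $N\ge2$ with a boundary arc. The family consists of the $\omega$-networks of size $M\le2^N-2$, for a piecewise exponential $\omega$, and $W=4M+1$.*

*(ii) $T$ is the two-unit network of Lemma 4. The family consists of the logistic networks of any given size $M$, and $W=4M+1$.*

*(iii) $T$ is either of these. The family is a feedforward architecture of any depth with $W$ weights and continuous piecewise polynomial activations.*

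*Then for every $m$ there are $2m$ points of $\mathbb Q^2$, half of them accepted by $T$, on which every member of $\mathcal F$ makes at least $m-W$ errors.*

**Proof.** Let $\Gamma$ be the boundary arc in question. By Lemmas 2, 3 and 4, no sequence from $\mathcal F$ traces a subarc of $\Gamma$. In case (iii) we use that the classifiers are delimited by boundedly many polynomials of bounded degree: for each choice of pieces, take the output and the input of each unit minus each breakpoint.

After shrinking $\Gamma$ and possibly exchanging coordinates, it is the graph of a definable function $\varphi$ over a bounded open interval $J$, and $\partial T/\partial x_2\ne0$ on it. For $\theta\in\mathbb R^W$ and $\varepsilon>0$, let $U(\theta,\varepsilon)$ be the set of $t\in J$ for which classifier $\theta$ is nonconstant on the segment

$$\{t\}\times(\varphi(t)-\varepsilon,\ \varphi(t)+\varepsilon).$$

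This set is a finite union of points and intervals. Let $\eta(\varepsilon)$ be the supremum of the lengths of these intervals over all $\theta$. Then $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, since otherwise some sequence would trace a subarc.

Let $Y$ consist of the tuples $(t_0,\dots,t_W,\varepsilon)$ with $\varepsilon>0$ such that, for some $\theta$, all the $t_i$ are boundary points of $U(\theta,\varepsilon)$ in $\mathbb R$. Each pair $(\theta,\varepsilon)$ contributes finitely many tuples, so $\dim Y\le W+1$. By the frontier inequality, the closed set

$$Y_0=\{t\in\mathbb R^{W+1}:(t,0)\in\overline Y\}$$

has dimension at most $W$ and is nowhere dense. Choose $m$ distinct rational numbers in $J$, no $W+1$ of which form a tuple in $Y_0$.

Every point of $U(\theta,\varepsilon)$ is within $\eta(\varepsilon)$ of a boundary point of that set. If the same $W+1$ chosen numbers lay in sets $U(\theta_\nu,\varepsilon_\nu)$ with $\varepsilon_\nu\to0$, their tuple would belong to $Y_0$. So for small $\varepsilon$, each $U(\theta,\varepsilon)$ contains at most $W$ of the chosen numbers.

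On each of the $m$ segments take two rational points at which $T$ has opposite signs. Every classifier in $\mathcal F$ is constant on at least $m-W$ segments, and it makes an error on each of them. Q.E.D.

The error rate thus approaches $1/2$ as $m$ grows. On the other hand, $2m$ narrow bumps or steep sigmoids along a suitable direction realize any labeling of $2m$ points. For samples of $2m$ points in the plane, the worst-case cost is therefore $\Theta(\min(m,2^N))$ Gaussian units for $N$ logistic units, and $\Theta(m)$ logistic units for two Gaussian units. In the second case, imitation costs as much as memorizing arbitrary labels, up to a constant factor.

These lower bounds might seem to depend on real inputs. With Boolean inputs, the imitating network has a separate weight for every bit and need not respect the number that the bits encode. The next theorem shows that this freedom saves no units. It plays the role that the group invariance theorem of Minsky and Papert [15] plays for perceptrons of bounded order. The encoding is unary, as in [3, 4].

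**Theorem 3** *Fix an activation $f$ and a size $N$. Fix also a feedforward architecture with definable activations, in which any number of inputs may be fully connected to a first hidden layer of $M$ units, and to nothing else. Suppose it can compute every Boolean function computed by an $f$-network of size $N$. Then it can reproduce every $f$-network of size $N$ on every finite subset of $\mathbb Q^n$.*

**Proof.** Let $T$ be the network and $X$ the finite set. After scaling and translating, $X\subset\{0,\dots,L\}^n$. Take $n$ blocks of $R$ bits. Consider the Boolean function obtained by feeding $T$ the vector whose $j$th coordinate is the number of ones in block $j$, minus $K$. The integers $K$ and $R$ will be chosen below. An $f$-network of size $N$ computes this function, so the given architecture does too.

Let $\beta_j(i)\in\mathbb R^M$ be the vector of weights leaving bit $i$ of block $j$, and let $b$ be the bias vector of the first layer. Let $\Phi\subset\mathbb R^M$ be the set of input vectors of that layer which lead to acceptance. The translates of $\Phi$ belong to a definable family, so their VC dimension is at most some $V$ depending only on the architecture.

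For each block $j$, draw independent uniform indices $i_{j0},i_{j1},\dots$ from $\{1,\dots,R\}$. For $x\in X$ and an integer vector $t$ with $0\le t_j\le x_j$, put

$$y(t,x)=b+\sum_{j=1}^n\Bigl(t_j\,\beta_j(i_{j0})+\sum_{k=1}^{K+x_j-t_j}\beta_j(i_{jk})\Bigr).$$

Except with probability at most $n(K+L)^2/R$, the indices used in $y(0,x)$ are distinct within each block. In that event $y(0,x)$ comes from a Boolean input with $K+x_j$ ones in block $j$. It then lies in $\Phi$ exactly when $T$ accepts $x$.

Now increase one coordinate $t_j<x_j$ by one. Put $K'=K+x_j-t_j$ and $S=y(t,x)-t_j\beta_j(i_{j0})$, and consider the random set

$$A_S=\{i:\ S+t_j\beta_j(i)\in\Phi\}.$$

Since $i_{j0}$ is independent of $S$, the acceptance probability before the increase is the expectation of $|A_S|/R$.

After the increase, block $j$ has one index with coefficient $t_j+1$ and $K'-1$ indices with coefficient one. The new vector therefore has the same distribution as $S+t_j\beta_j(i_{jk})$, for each $1\le k\le K'$. Its acceptance probability is the expected fraction of $i_{j1},\dots,i_{jK'}$ that lie in $A_S$.

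As $S$ ranges over $\mathbb R^M$, the sets $A_S$ form a class of VC dimension at most $V$. The uniform convergence bound covers all these sets at once, so it applies although $S$ depends on the sample. The two probabilities differ by at most $C\sqrt{V/K}$.

After at most $nL$ increases we reach $t=x$. Hence the probability that $y(x,x)$ is classified wrongly for some $x\in X$ is at most

$$|X|\Bigl(nLC\sqrt{V/K}+n(K+L)^2/R\Bigr).$$

Choose $K$, and then $R$, to make this less than one, and fix a successful draw. We have

$$y(x,x)=b+\sum_{j=1}^n\sum_{k=1}^K\beta_j(i_{jk})+\sum_{j=1}^nx_j\,\beta_j(i_{j0}),$$

which is one affine function of $x$. Using it as the first layer, with the rest of the network unchanged, reproduces $T$ on $X$. Q.E.D.

Logistic and piecewise exponential functions are definable, so Theorem 1 remains true if only the sets $X=\{0,1\}^n$ are allowed. In particular:

- For each $N\ge2$, some Boolean function computed by $N$ logistic units needs exactly $2^N-1$ Gaussian units.
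- Boolean functions computed by two Gaussian units can need arbitrarily many logistic units.
- By Theorem 2(iii), Boolean functions computed by two units of either kind can need arbitrarily large layered piecewise polynomial networks, whatever the depth.

## 4 Network Example

The Hermite network of [1] has, after scaling, the activation function

$$H(z)=\begin{cases}1-3z^2+2|z|^3,&|z|\le1,\\ 0,&\text{otherwise.}\end{cases}$$

It has no fast tail, so $\mathcal E_{\sigma\to H}(2)=\infty$. Logistic units can imitate it, but only at exponential cost.

**Theorem 4** *For $N\ge3$,*

$$2^{N-3}\le\mathcal E_{H\to\sigma}(N)\le(3N+1)\,4^N.$$

*The same bounds hold for Boolean functions.*

**Proof.** In the construction for Theorem 1(b) there are $4^N$ assignments. Each $T_s$ is a constant plus one cubic in each $\ell_j$, and so takes $3N+1$ exponentials. This gives the upper bound.

For the lower bound, put $K=N-2$ and

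$$T(x)=\sum_{i=1}^K\bigl(H(x_i)-1\bigr)+H(x_{N-1})+H(x_N)-\tfrac32 .$$

Suppose logistic networks $F_\nu$ of size $M$ reproduce $T$ on finite sets increasing to $\mathbb Q^N$. We prove that $2^K\le2M$. Theorem 3 then gives the Boolean statement. The index $\nu$ is suppressed from now on.

*Step 1: the sheets of the boundary.* Write each $w_j$ as a multiple of a unit vector, and assume that these unit vectors converge. The curve $H(x_{N-1})+H(x_N)=3/2$ joins $(0,\frac12)$ to $(\frac12,0)$, and its normal takes infinitely many directions. Choose a zero $o$ of $T$, with first $K$ coordinates zero and last two positive, such that $\xi=\nabla T(o)$ is parallel to none of the limiting unit vectors. Let $e_j$ be the projection of $\xi$ orthogonal to the $j$th unit vector. Then $e_j\cdot w_j=0$, and $e_j$ converges to a vector $\bar e_j$ with $\xi\cdot\bar e_j\ne0$.

For $s\in\{\pm1\}^K$, replacing $|x_i|$ by $s_ix_i$ turns $T$ near $o$ into a polynomial with gradient $\xi$ at $o$. Its zeros near $o$ form a connected analytic sheet $\Sigma_s$. These $2^K$ sheets are distinct, pass through $o$, and are not flat. The networks trace the part of $\Sigma_s$ on which every $s_ix_i$ is positive.

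*Step 2: units with bounded weights.* We may assume that every rational linear combination of the $w_j$ either converges or tends to infinity. Call unit $j$ *steep* if $|w_j|\to\infty$, and let $F_0$ be the contribution of the other units.

Clear the denominators of $F_0-F_0(o)$ and apply Lemma 1. Each denominator $1+e^{\ell_j}$, divided by $1+e^{b_j}$, converges along a subsequence to a positive analytic function. So either $F_0-F_0(o)$ is zero, or

$$F_0-F_0(o)=\kappa\,(G_0+o(1)),$$

where $G_0$ is nonzero and analytic, and $G_0(o)=0$. The product of the derivatives $\partial_{e_j}$ over these units annihilates $F_0-F_0(o)$. Passing to the limit in distributions, $\prod_j\partial_{\bar e_j}G_0=0$.

*Step 3: steep units.* Put steep units $i,j$ in the same group if $w_i-\rho w_j$ converges for some rational $\rho$. Within a group we can write $\ell_j=m_j\lambda+r_j$. Here $\lambda$ is linear with $|\nabla\lambda|\to\infty$, the $m_j$ are fixed nonzero integers, and the affine functions $r_j$ have convergent gradients. Let $v=\lim\nabla\lambda/|\nabla\lambda|$, and consider one of the two half-balls

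$$|x-o|<\delta,\qquad \pm v\cdot(x-o)>0 .$$

If $m\ne0$ and $r$ is affine with bounded gradient, then along a subsequence $(m\lambda+r)/|\nabla\lambda|$ tends to $m\,v\cdot(x-o)+\beta$, with $\beta\in[-\infty,\infty]$. For small $\delta$, it follows that $m\lambda+r$ tends to one of $\pm\infty$ locally uniformly on the half-ball.

Using $\sigma(z)=1-\sigma(-z)$, and changing the signs of $m_j,r_j,a_j$ where needed, the contribution of the group on this half-ball is a constant plus

$$S=\sum_ja_j\frac{\eta_j}{1+\eta_j},\qquad \eta_j=e^{m_j\lambda+r_j}\to0 .$$

Temporarily replace $\lambda$ by $\lambda+\mathrm i\theta$. The mean of $S$ over $\theta\in[0,2\pi]$ is then zero, by the geometric series. Moreover,

$$S\prod_j(1+\eta_j)=\sum_k e^{k(\lambda+\mathrm i\theta)}Q_k(x),$$

where $k$ ranges over a fixed finite set of integers and the $Q_k$ are exponential polynomials with convergent exponents. If all $Q_k$ are zero, the group contributes only a constant.

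Otherwise, Lemma 1 gives normalizations $\kappa_k$ for the nonzero $Q_k$. The logarithm of the ratio of two of the quantities $\kappa_ke^{k\lambda}$ has the form $m\lambda+r$ considered above. After shrinking $\delta$, one of them dominates throughout the half-ball. Hence

$$S=\kappa_k e^{k(\lambda+\mathrm i\theta)}\,(G+o(1))$$

uniformly in $\theta$, with $G$ nonzero and entire. The vanishing mean forces $k\ne0$.

Return to $\theta=0$. The product of the $\partial_{e_j}$ over the group annihilates $S$, and the constants $\partial_{e_j}\lambda=-\partial_{e_j}r_j/m_j$ converge. In the limit,

$$\prod_j(\partial_{\bar e_j}+\gamma_j)\,G=0\tag{4}$$

for some constants $\gamma_j$. This holds on the half-ball, and hence everywhere. Each group thus gives at most two limit functions $G$, one for each half-ball.

*Step 4: each sheet lies in the zero set of a limit function.* Intersect one half-ball from each group. On this cell, $F$ is a constant plus $F_0-F_0(o)$ plus the sums $S$. Along a subsequence, the first two parts together are either zero or of the form $\kappa'(\alpha G_0+\gamma+o(1))$ with $\alpha G_0+\gamma$ nonzero. We omit $G_0$ here if $F_0$ is constant.

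Consider the affine function $\log\kappa'$ and the functions $\log\kappa_k+k\lambda$, one for each group. Their pairwise differences have gradients tending to infinity, because $k\ne0$ and the groups are distinct. So $F$ has an expansion of the form (1) with affine $R_C$.

As in Lemma 2, the classifiers are eventually constant near every point of the ball outside finitely many hyperplanes and the zeros of the limit functions. A sheet is not flat, so each $\Sigma_s$ lies in the zero set of a limit function. If that function is $\alpha G_0+\gamma$, evaluation at $o$ gives $\gamma=0$. Thus only $G_0$ and the functions of Step 3 need to be counted.

*Step 5: counting.* Each of these functions $G$ satisfies an equation (4) with $d$ factors, where $d$ is the number of units from which it arose. Suppose $G$ vanishes on $\mu$ sheets. Near $o$ it is divisible by the product of their equations. Its lowest nonzero homogeneous Taylor term $g$ at $o$ is therefore divisible by $(\xi\cdot(x-o))^\mu$.

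The terms of lowest degree in (4) give $\prod_j\partial_{\bar e_j}g=0$. Since $\xi\cdot\bar e_j\ne0$, each derivative lowers the exact power of $\xi\cdot(x-o)$ by one, as long as that power is positive. If $\mu\ge d$, the result would be nonzero. Hence $\mu<d$.

Each unit contributes to at most two limit functions. Summing over these functions gives $2^K\le2M$. Q.E.D.

## 5 Conclusion

At a fixed size, being Ω-shaped does not by itself make an activation better or worse than the logistic function. Among piecewise exponential functions, the tail decides whether logistic networks can be imitated, and the cost is then exactly $2^N-1$ units. The order decides whether imitation is possible in the other direction. The Gaussian and Hermite functions of [1] lie strictly on opposite sides of the logistic function, for both real and Boolean inputs.

These results concern a size that must suffice for all samples, with unrestricted weights and no prescribed margin. This is why they are compatible with the approximate equivalences of [8]. Our proofs give no explicit bound on the margin of the hard samples or on the number of input bits, and such bounds would be useful. It is also open whether the exchange function between any two definable activations is either $O(N)$ or at least exponential.

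## Appendix

**Definition** A subset of $\mathbb R^d$ is *definable* if it is described by a first-order formula using real constants, addition, multiplication, order and $\exp$. A function is definable if its graph is. A *definable family* is the family of fibers of a definable set.

**Wilkie theorem** [16] Every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Dimension theorem** [17, Chapter 4] Definable sets have a dimension, which does not increase under projection. A definable set with finite fibers over $\mathbb R^d$ has dimension at most $d$. A definable subset of $\mathbb R^d$ of dimension less than $d$ has empty interior. Every nonempty definable $Y$ satisfies the *frontier inequality* $\dim(\overline Y\setminus Y)<\dim Y$.

**Definition** The *VC dimension* of a class of sets is the largest size of a finite set all of whose subsets are cut out by members of the class.

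**Finiteness theorem** [17, Chapter 5] Every definable family has finite VC dimension.

**Uniform convergence theorem** [18, Section 8.3] Let a class of subsets of a finite probability space have VC dimension at most $V$, with $V\ge1$, and draw $K$ independent points. The expected maximum, over the class, of the absolute difference between the sample frequency of a set and its probability is at most $C\sqrt{V/K}$, where $C$ is an absolute constant.
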